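# Distribution Estimation near the Breakdown Point via MoM-GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the median-of-means GAN (MoM-GAN) when only a slim majority of its blocks is free of outliers. Let $n$ observations form $K$ blocks of size $m$, and let the sane blocks outnumber the contaminated ones by $s\le K/2$. For every bounded convex discriminator class, the worst-case error of MoM-GAN is, up to absolute constants, that of an empirical measure on $sm$ points plus $\sqrt{\log(2eK/s)/m}$. This is minimax optimal if the adversary has read $s$ sane blocks. If it has read fewer than $s/2$, another estimator recovers the effective sample size $n$, but MoM-GAN does not. Both thresholds are exact, and a third rate appears between them. For the $b$-Hölder class in dimension $p>4b$ and fixed $s$, the three minimax rates are $n^{-b/p}$ plus $m^{-1/2}$, $m^{-1/4-b/p}$ and $m^{-b/p}$, up to logarithms.

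## 1 Introduction

A generative adversarial network (GAN) learns a distribution by finding a generator that no discriminator can tell from the data. The data enter through sample averages, so outliers are learned along with everything else. The median-of-means (MoM) method limits this effect by cutting the sample into blocks and using the median of the block averages. Staerman et al. [19] built it into the Wasserstein GAN. Xie, Xu, Yao and Zhang [21] gave error bounds for the resulting *MoM-GAN* in Hölder integral probability metrics.

The bounds of [21] assume that a fraction $\eta>1/2$ of the blocks is *sane*, that is, free of outliers. They contain the factor $[1-(2\eta)^{-1}]^{-1}$, which diverges as $\eta\downarrow1/2$, although half of the sample is still clean at that point. Does MoM-GAN use that half, or only the few blocks by which the majority wins? Can any estimator do better?

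We show that MoM-GAN uses only the surplus. Whether this loss is avoidable depends on how much of the sane data the adversary has seen.

### 1.1 Contributions

Let $s$ be the surplus of sane blocks, and let $v$ be the number of sane blocks that the adversary may read.

- We determine the error of MoM-GAN near breakdown up to absolute constants (Theorem 3.1). The lower bound holds for every minimizer of the objective, even when the outliers are independent of the sane data.
- We determine the minimax risk for every bounded class when $v\ge s$ or $v\le s/4$ (Theorem 3.2). MoM-GAN is optimal in the first case. A tuning-free split estimator is optimal in the second, and can be polynomially better.
- We show that the minimax rate jumps exactly at $v=s/2$ and at $v=s$. For the Hölder class with $p>4b$ and fixed $s$, the rates are as follows.

| Sane blocks read | Minimax risk |
|---|---|
| $v<s/2$ | $n^{-b/p}+\sqrt{(\log K)/m}$ |
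| $s/2\le v<s$ | $n^{-b/p}+m^{-1/4-b/p}$, up to a factor $\log n$ |
| $v\ge s$ | $m^{-b/p}+\sqrt{(\log K)/m}$ |

MoM-GAN has the rate of the last row for every $v$.

### 1.2 Related Works

**MoM-based Methods.** Write $\gamma=2\eta-1=s/K$. For $\gamma$ bounded below, uniform MoM bounds are standard [13, 14]. Refinements appear in [16] for Huber-type aggregation of blocks and in [8] for scalar MoM.

For small $\gamma$, the bound of [21] is $\gamma^{-1}$ times the Rademacher complexity of one block, plus $K/\sqrt{\gamma n}$. The Wasserstein bound of [19] has leading term $\gamma^{-1/2}n^{-1/(p+2)}$ for their choice of $K$. We obtain $(\gamma n)^{-1/p}+\sqrt{\log(2e/\gamma)/m}$ for $p\ge3$, with a matching lower bound.

**Robust Estimation Methods.** Learning from untrusted batches is studied in [12, 18] for a small contaminated fraction. The growth of the contamination bias near breakdown is known for mean estimation [6, 22]. Our main concern is the sampling error.

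Adversaries that see the sample can be reduced to oblivious ones at a polynomial cost in sample size [2, 3], and the two kinds are separated for mean testing in [4]. We know of no earlier result giving the surplus sample size or the two thresholds.

Several of our tools are borrowed:

- Control of all large subsample averages is *resilience* [20].
- Forming a short list and selecting on held-out data follows [5, 9].
- The two-point bound for the bias is that of [7].
- The $\chi^2$ method is Ingster's [11], and the Hellinger-affinity step is as in [1].

Sections 2 and 3 give the method and the main results. Section 4 gives examples and Section 5 concludes. The proofs are in Section 6.

### 1.3 Preliminaries and Notations

Write $\mu f=\int f\,d\mu$. For a symmetric class $\mathcal F$, the integral probability metric is $d(\mu,\nu)=\sup_{f\in\mathcal F}(\mu f-\nu f)$. Let $\mathcal P(\Omega)$ be the set of probability measures on $\Omega$. If $\mu_N$ is the empirical measure of $N$ independent draws from $\mu$, put
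$$\psi_\mu(N)=\mathbb E\,d(\mu_N,\mu),\qquad \psi(N)=\sup_{\mu\in\mathcal P(\Omega)}\psi_\mu(N).$$
Suprema and near-maximizers are assumed measurable. Constants $c,C>0$ are absolute, except that they depend on $b,p$ in statements about Hölder or Lipschitz classes.

We use three standard facts.

**(F1)** By Jensen's inequality, $\psi_\mu(N)$ is nonincreasing and $N\psi_\mu(N)$ is nondecreasing. Also, $\mathbb E\sup_f\sum_{i\le N}(f(a_i)-f(a_i'))\ge N\psi_\mu(N)$ for independent $a_i,a_i'\sim\mu$.

**(F2)** If $Z$ is a function of independent variables with bounded differences $c_i$, then $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2\sum c_i^2/8$ and $\operatorname{Var}Z\le\sum c_i^2/4$. For sums, the exponential bound also holds under sampling without replacement [10].

**(F3)** Total variation satisfies $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$, $\mathrm{TV}^2\le\chi^2$ and $\mathrm{TV}^2\le2H^2$, where $H^2(q,q')=1-\sum\sqrt{qq'}$.

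## 2 MoM-GAN Method

### 2.1 Data and Model Assumptions

**A.1** *The clean sample consists of $n=Km$ independent draws from $\mu\in\mathcal P(\Omega)$, arranged in $K$ fixed blocks of size $m$.*

**A.2** *The adversary knows $\mu$ and may randomize. Before the sample is drawn, it picks disjoint sets of blocks $O$ and $U$ with $|O|\le K_O$ and $|U|\le v$. It then reads the blocks in $U$ and overwrites those in $O$ arbitrarily. We assume $K/4\le K_O<K/2$.*

**A.3** *The class $\mathcal F$ is convex and symmetric, and $d$ is finite between point masses. It is scaled so that $\sup_{x,y\in\Omega}d(\delta_x,\delta_y)=2$. The generated laws form a convex set $\mathcal G\supseteq\mathcal P(\Omega)$.*

Outliers need not lie in $\Omega$. For $v=0$ they are independent of the sane data. For $v=K$ they are unrestricted, as in [21]. Put
$$s=K-2K_O,\qquad \beta=\sqrt{\frac{\log(2eK/s)}{m}}.$$
We assume $\beta\le1$, which forces $m\ge2$. A fair two-point law gives $\psi(N)\ge cN^{-1/2}$.

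A simple adversary with $v=0$ is *independent contamination*. It fills exactly $K_O$ blocks independently, each with $u\ge1$ draws from a law $Q_0$ and $m-u$ draws from $\mu$. Here $Q_0$ is carried by a set of $d$-diameter at most 2. We put
$$Q=(1-u/m)\mu+(u/m)Q_0,\qquad D=d(Q,\mu),$$
and assume $Q\in\mathcal G$.

### 2.2 Two Estimators Based on Median-of-means

Let $P_k$ be the empirical measure of block $k$, and let $P_S$ be the average of the $P_k$ over $k\in S$. A *majority* is a set of $h=\lfloor K/2\rfloor+1$ blocks. As in [21], we use the lower median:
$$\mathrm{MoM}[f]=\max_{|T|=h}\min_{k\in T}P_kf,\qquad L(\nu)=\sup_{f\in\mathcal F}\{\mathrm{MoM}[f]-\nu f\}.$$
A *MoM-GAN estimator* is any $\hat\nu\in\mathcal G$ with $L(\hat\nu)\le\inf_{\mathcal G}L+\alpha$, where the tolerance satisfies $0\le\alpha\le1/m$.

For the second estimator, cut each block into a first part of size $m_1=\lfloor m/2\rfloor$ and a second part of size $m_2=m-m_1$. One prime refers to the first parts and two primes to the second parts.

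**Algorithm 1 (Split estimator).**

1. For each majority $T$, let $w(T)=\max\{d(P'_S,P'_T):S\subseteq T,\ |S|\ge K/6\}$.
2. Let $T_1$ minimize $w$. Let $T_2$ minimize $w$ among majorities with $|T\cap T_1|<K/6$, or put $T_2=T_1$ if there are none. Set $\nu_i=P'_{T_i}$.
3. Choose $f^*\in\mathcal F$ with $\nu_1f^*-\nu_2f^*\ge d(\nu_1,\nu_2)/2$.
4. Return as $\tilde\nu$ the $\nu_i$ for which $\nu_if^*$ is closer to $\mathrm{MoM}''[f^*]$.

The algorithm uses none of $K_O$, $v$ and $\psi$.

## 3 Main Results

Assumptions A.1–A.3 hold throughout.

**Theorem 3.1 (Error of MoM-GAN).** *Let $\hat\nu$ be any MoM-GAN estimator.*

*(a) For every $\mu$, every $v$ and every adversary,*
$$\mathbb E\,d(\hat\nu,\mu)\le4\psi_\mu(sm)+3\beta+\alpha.$$
*The error exceeds this bound by more than $4\sqrt{t/(sm)}$ with probability at most $e^{-t}$.*

*(b) Under independent contamination, with $r=\psi_\mu(n)+\psi_{Q_0}(n)+\beta$,*
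$$\tfrac1{12}\min\{\psi_\mu(sm),D\}-Cr-\sqrt{D\alpha}\ \le\ \mathbb E\,d(\hat\nu,\mu)\ \le\ 4\min\{\psi_\mu(sm),D\}+Cr.$$

*(c) For every $v\ge0$, the supremum of $\mathbb E\,d(\hat\nu,\mu)$ over targets and adversaries is $\asymp\psi(sm)+\beta$.*

**Remark 1.** If the contaminated blocks consist entirely of outliers, $n_o$ in total, then $sm=n-2n_o$. Each outlier thus cancels one inlier. Part (b) shows that no clever attack is needed: it suffices to fill the contaminated blocks from any distant source.

Let $\mathfrak R_v$ be the minimax value of $\mathbb E\,d(\hat\mu,\mu)$. The infimum is over all estimators, and the supremum is over all $\mu\in\mathcal P(\Omega)$ and all adversaries in A.2.

**Theorem 3.2 (Minimax Risk).** *For every $v$ we have $\mathfrak R_v\ge c(\psi(n)+\beta)$. Moreover:*

*(a) If $v\ge s$, then $\mathfrak R_v\asymp\psi(sm)+\beta$.*

*(b) If $v<s/2$, then for every $\mu$ and every adversary,*
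$$\mathbb E\,d(\tilde\nu,\mu)\le C\psi_\mu(n)+C\sqrt{\frac{\log(2eK/(s-2v))}{m}}.$$
*In particular, $\mathfrak R_v\asymp\psi(n)+\beta$ for $v\le s/4$.*

*(c) If $v\ge s/2$, then $\mathfrak R_v\ge c\,(sm)^{-1/4}\psi(sm)$.*

*(d) Let $\mathcal F$ be the Hölder ball $\mathcal H^b(\mathbb R^p)$ of [21], let $\Omega=[0,1]^p$, and let $p>4b$. If $v<s$ and $\kappa=s/(s-v)$, then*
$$\mathfrak R_v\le Cn^{-b/p}+C\sqrt\kappa\;m^{-1/4-b/p}\log n.$$

**Remark 2.** The two thresholds have different causes. An adversary who reads $s/2$ sane blocks can make them vote for a false target, which ties the vote. A goodness-of-fit score can still break the tie. An adversary who reads $s$ blocks can build a second, exactly symmetric majority, and then nothing breaks the tie.

The theorems rest on four auxiliary results. The first says that the usual upper bound for the generator step can be reversed when the contaminated blocks resemble one another.

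**Lemma 3.1 (Error Decomposition and Its Converse).** *Let $W=\sup_f|\mathrm{MoM}[f]-\mu f|$.*

*(a) We have $d(\hat\nu,\mu)\le2W+\alpha$.*

*(b) Let $Q\in\mathcal G$ and $D=d(Q,\mu)$, and divide the blocks into two groups. Suppose that, for all $S$ with $|S|\ge K/4$, we have $d(P_S,\mu)\le\rho$ if $S$ lies in the first group and $d(P_S,Q)\le\rho$ if $S$ lies in the second. Then $W\le D+\rho$ and*
$$d(\hat\nu,\mu)\ge L(\mu)/4-\rho-\sqrt{D\alpha}.$$

**Lemma 3.2 (Subsets of Blocks).** *For at most $K$ clean blocks, let $\Delta_j=\max_{|S|\ge j}d(P_S,\mu)$. Then*
$$\mathbb E\Delta_j\le\psi_\mu(jm)+\sqrt{2\log(eK/j)/m},$$
*and $\Delta_j$ exceeds this bound by more than $\sqrt{2t/(jm)}$ with probability at most $e^{-t}$. For independently contaminated blocks, the same holds for $d(P_S,Q)$ after adding $\psi_{Q_0}(jm)$.*

**Proposition 3.1 (Objective at the Target).** *Under independent contamination,*
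$$\mathbb EL(\mu)\ge\tfrac13\min\{\psi_\mu(sm),D\}-3\beta.$$

**Proposition 3.2 (Finite Alphabets).** *Suppose that $v<s$, and that each observation is turned independently into one of $M$ letters by a known Markov kernel. Let $q$ be the law of a clean letter, and put $\Lambda=2+\log(2M+n)$ and $\kappa=s/(s-v)$. There is an estimator $\hat q$ with*
$$\mathbb E\|\hat q-q\|_1\le C\sqrt{M/n}+C\Lambda\sqrt\kappa\,\frac{(M\wedge m)^{1/4}}{\sqrt m}.$$

## 4 Examples

### 4.1 Hölder and Total Variation Discriminators

For $\mathcal H^b$ on the cube with $p>2b$, we have $\psi(N)\asymp N^{-b/p}$. The upper bound is Dudley's integral for the sup-norm entropy $C\tau^{-p/b}$. For the lower bound, take $\mu$ uniform, cut the cube into $\asymp N$ cells, at least $2N$ of them, and put a bump of height $cN^{-b/p}$ in each empty cell. Theorem 3.2 now gives the table in Section 1.1.

For instance, let $p>4b$, $s=1$ and $K\asymp m\asymp\sqrt n$. At $v=0$, the split estimator attains the clean-data rate $n^{-b/p}$, while MoM-GAN has worst-case error $\asymp n^{-b/(2p)}$. Once the adversary reads a single block, $n^{-b/(2p)}$ is optimal.

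For $p<2b$, we have $\psi(N)\asymp N^{-1/2}$. All three rates then equal $\beta$, and MoM-GAN is optimal for every $v$.

For total variation on $M$ letters, $\psi(N)\asymp1\wedge\sqrt{M/N}$. Fix $s\ge2$, and take $M=sm$ and $K\asymp m$. By Theorem 3.2 and Proposition 3.2, the three minimax rates are $m^{-1/2}$, $m^{-1/4}$ and $1$, up to logarithms. MoM-GAN is inconsistent here even at $v=0$.

### 4.2 One Outlier per Block

If $|f|\le1$ everywhere and only $n_o$ points are changed, an average over half of the blocks moves by at most $4n_o/n$. Hence $W\le\Delta_{\lceil K/2\rceil}+4n_o/n$, and a few outliers cause no blow-up.

Unbounded critics, as used in [19], behave differently. Let $\mathcal F$ be the 1-Lipschitz class on $\mathbb R^p$ with $p\ge3$, let $\mathcal G$ be all laws with a first moment, and let $\mu$ be uniform on the cube. Take $u=1$ and $Q_0=\delta_z$, with $z$ at distance $m$ from the cube. Then $D\asymp1$, and Theorem 3.1(b) gives
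$$\mathbb E\,d(\hat\nu,\mu)\ge c(sm)^{-1/p}-C(n^{-1/p}+\beta),$$
with fewer than $K/2$ outliers in total.

### 4.3 Neural Networks

Suppose that the following three conditions hold.

- The network discriminators are within Hausdorff distance $\alpha_1$ of $\mathcal F$, in the sup norm on $\Omega$ and the data.
- The generated laws form an $\alpha_2$-dense subset of $\mathcal G=\mathcal P(\Omega)$.
- The noise averages are uniformly accurate to $\alpha_3$.

Then the network objective differs from $L$ by at most $2\alpha_1+\alpha_3$. Its minimizer therefore has tolerance $\alpha=4\alpha_1+\alpha_2+2\alpha_3$, and Theorem 3.1 applies once $\alpha\le1/m$. Part (a) does not use convexity, so it also applies with $\mathcal F$ equal to a symmetric, bounded network class.

## 5 Conclusion

Near breakdown, MoM-GAN has the sampling error of its surplus blocks alone. This is unavoidable if the adversary has read that many sane blocks, and it can be polynomially wasteful otherwise.

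Three questions remain open. In the window $s/2\le v<s$, our Hölder bounds match up to logarithms only when $s$ is at most polylogarithmic. The improved estimators search over subsets of blocks, and we give no efficient algorithm for them. Finally, the lower bound for MoM-GAN concerns minimizers of its objective and does not cover gradient iterates.

## 6 Proofs

**Proof of Theorem 3.1.**

(a) For each $f$, at least $K/2$ block means lie weakly above $\mathrm{MoM}[f]$, and at least $K/2$ lie weakly below it. Each of these two sets contains at least $j=\lceil s/2\rceil$ sane blocks. Thus $W\le\Delta_j$, where $\Delta_j$ is computed on the clean sample. By (F1), $\psi_\mu(jm)\le2\psi_\mu(sm)$. Lemmas 3.1(a) and 3.2 give the claim.

(b) Use the sane and the contaminated blocks as the two groups in Lemma 3.1(b), and take the smallest admissible $\rho$. Lemma 3.2 with $j=\lceil K/4\rceil$ and (F1) give $\mathbb E\rho\le Cr$. The upper bound follows from (a) and $W\le D+\rho$. The lower bound follows from Lemma 3.1(b) and Proposition 3.1.

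(c) The upper bound is (a). For the lower bound, let $R$ be the worst-case risk of $\hat\nu$. For each $\mu$, some $z\in\Omega$ has $1/2\le d(\delta_z,\mu)\le2$. Apply (b) with $u=m$ and $Q_0=\delta_z$. Since $\psi_\mu\le2$ and $\alpha\le\beta^2$,
$$R\ge\psi(sm)/48-C(\psi(n)+\beta).$$
We also have $R\ge c(\psi(n)+\beta)$ by Steps 1 and 2 of the next proof. The two inequalities give $R\ge c(\psi(sm)+\beta)$. ∎

**Proof of Theorem 3.2.**

*Step 1: shared blocks.* Let $v\ge s$ and $N=sm$, and fix $\mu_0\in\mathcal P(\Omega)$. Partition the blocks into $A,U,B$ with $|A|=|B|=K_O$ and $|U|=s$.

Draw $a_1,\dots,a_{2N}$ independently from $\mu_0$. Draw $N$ independent uniform indices from $\{1,\dots,2N\}$, and fill $U$ with the corresponding points. Put $a_i'=a_i$ if the index $i$ was drawn, and otherwise let $a_i'$ be a fresh draw from $\mu_0$. Let $\mu$ and $\nu$ be the uniform measures on the lists $a$ and $a'$. Fill $A$ with independent draws from $\mu$, and $B$ with independent draws from $\nu$.

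Given $a$, the blocks in $A\cup U$ are a clean sample from $\mu$. The blocks in $B$ can be generated from $a$ and the contents of $U$. (If entries of $a$ coincide, first draw the indices from their conditional law.) So the data arise from target $\mu$ and an admissible adversary. By symmetry, they also arise from target $\nu$ with $O=A$.

The worst-case risk of any estimator is therefore at least $\frac12\mathbb E\,d(\mu,\nu)$. At least $N$ indices were not drawn, so (F1) gives $\mathbb E\,d(\mu,\nu)\ge\psi_{\mu_0}(N)/2$. Hence
$$\mathfrak R_v\ge\psi(sm)/4\qquad(v\ge s).$$
The same construction with $A=B=\emptyset$ and $N=n$ needs no adversary. It gives $\mathfrak R_v\ge\psi(n)/4$ for every $v$.

*Step 2: the term $\beta$.* If $K<64$, then $\beta\le Cn^{-1/2}\le C\psi(n)$, and Step 1 suffices. Otherwise put
$$\pi=K_O/K-K^{-1/2},\qquad g=1-2\pi\le\min\{3/4,\ 3\sqrt{s/K}\}.$$
These bounds on $g$ imply $\log\frac{(1+g)^2}{4g}\ge c\log(2eK/s)$.

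Choose $x,y\in\Omega$ with $d(\delta_x,\delta_y)\ge1$. For $\tau\le1/4$, let $\mu_\pm=(\frac12\pm\tau)\delta_x+(\frac12\mp\tau)\delta_y$. The block laws $\mu_\pm^m$ have relative entropy at most $22m\tau^2$. For $\tau=c\beta$ with $c$ small, (F3) gives
$$\mathrm{TV}(\mu_+^m,\mu_-^m)\le\frac{1-g}{1+g}=\frac{\pi}{1-\pi}.$$
Thus $(1-\pi)\max(\mu_+^m,\mu_-^m)$ has mass at most one, and some block law $R$ dominates both measures $(1-\pi)\mu_\pm^m$.

The adversary marks each block independently with probability $\pi$. It fills the marked blocks from $(R-(1-\pi)\mu_\pm^m)/\pi$. If more than $K_O$ blocks are marked, it does nothing; by Chebyshev's inequality this has probability at most $1/4$.

Both data laws are then within total variation $1/4$ of $R^K$. Since $d(\mu_+,\mu_-)\ge2\tau$, Le Cam's two-point bound gives $\mathfrak R_v\ge\tau/2$. Steps 1 and 2, together with Theorem 3.1(a), prove the opening claim and (a).

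*Step 3: proof of (b).* Condition on $O$ and $U$, and let $J$ be the set of blocks outside $O\cup U$. Put $s'=s-2v\ge1$, so that $|J|\ge(K+s')/2$. Fix a majority $I\subseteq J$, and let
$$r'=\max\{d(P'_S,\mu):S\subseteq J,\ |S|\ge K/6\}.$$
Then $w(I)\le2r'$. Lemma 3.2 and (F1) give $\mathbb Er'\le18\psi_\mu(n)+C/\sqrt m$.

We claim that one of $\nu_1,\nu_2$ is within $3r'$ of $\mu$. If $|I\cap T_1|\ge K/6$, comparison through $P'_{I\cap T_1}$ gives $d(\nu_1,\mu)\le w(T_1)+r'\le3r'$. Otherwise $I$ competes in the definition of $T_2$, so $w(T_2)\le2r'$. Inclusion–exclusion gives
$$|I\cap T_2|\ge3h-K-|I\cap T_1|-|T_1\cap T_2|>K/6,$$
and hence $d(\nu_2,\mu)\le3r'$.

Let $W''=|\mathrm{MoM}''[f^*]-\mu f^*|$. If the algorithm rejects the good candidate, then $d(\nu_1,\nu_2)/2\le2(3r'+W'')$. In all cases,
$$d(\tilde\nu,\mu)\le15r'+4W''.$$

The function $f^*$ is independent of the second parts of the blocks in $J$. Any set of at least $K/2$ blocks contains $j=\lceil s'/2\rceil$ members of $J$. Therefore $W''$ is at most the maximum of $|P''_Sf^*-\mu f^*|$ over the $j$-subsets $S$ of $J$. By (F2),
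$$\mathbb EW''\le\sqrt{\frac{2\log\big(2\binom Kj\big)}{jm_2}}\le C\sqrt{\frac{\log(2eK/s')}{m}}.$$
This proves (b).

*Step 4: proof of (c).* Let $N=sm$, and choose $\mu_0$ with $\psi_{\mu_0}(N)\ge\psi(N)/2$. For $i\le N$, draw independently points $a_i^\pm\sim\mu_0$, a uniform angle $\phi_i$ and a fair sign $\zeta_i$. For $0<\epsilon\le1$, put
$$\theta_i=\tfrac12\cos\phi_i,\qquad \theta_i'=\tfrac12\cos(\phi_i+\epsilon\zeta_i),$$
$$\mu=\frac1{2N}\sum_i\big[(1+\theta_i)\delta_{a_i^+}+(1-\theta_i)\delta_{a_i^-}\big].$$
Define $\nu$ in the same way from $\theta'$. The pair $(\mu,\nu)$ is exchangeable. The increments $e_i=\theta_i'-\theta_i$ are symmetric and satisfy
$$|e_i|\le\epsilon/2,\qquad |\mathbb E[e_i\mid\phi_i]|\le\epsilon^2/4,\qquad \mathbb E|e_i|\ge c\epsilon.$$

Let $Y=d(\mu,\nu)$. Jensen's inequality in the magnitudes $|e_i|$ and (F1) give $\mathbb EY\ge c\epsilon\psi(N)\ge c\epsilon/\sqrt N$. By (F2), $\operatorname{Var}Y\le\epsilon^2/(4N)$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge p_0$ for an absolute constant $p_0>0$.

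Partition the blocks into $A,U',U,B$, of sizes $K_O,\lfloor s/2\rfloor,\lceil s/2\rceil,K_O$. Let $\Pi$ be the joint law in which $A\cup U'$ is sampled from $\mu$ and $U\cup B$ from $\nu$.

Define $\Pi_1$ as follows. Draw $(a,\phi)$ as before, and sample $A\cup U'\cup U$ from $\mu$. Then draw $\zeta$ and the blocks in $B$ from their conditional law under $\Pi$, given $(a,\phi)$ and the contents of $U$. This is an admissible attack on the target $\mu$. Define $\Pi_2$ symmetrically for the target $\nu$, with the adversary reading $U'$ and overwriting $A$.

The distance $\mathrm{TV}(\Pi,\Pi_1)$ equals the average, over $(a,\phi)$, of the distance between the two laws of the $N'\le N$ points in $U$. Revealing the label $(i,\pm)$ of each point can only increase it. Let $\tilde e_i$ be a conditionally independent copy of $e_i$. For the labels, given $(a,\phi)$,
$$1+\chi^2=\mathbb E\Big(1+\frac1N\sum_i\frac{e_i\tilde e_i}{1-\theta_i^2}\Big)^{N'}\le\mathbb E\exp\Big(\frac{N'}{N}\sum_i\frac{e_i\tilde e_i}{1-\theta_i^2}\Big)\le e^{N\epsilon^4}.$$
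The last step is (F2): the summands are independent, are bounded by $\epsilon^2/3$, and have means at most $\epsilon^4/12$. The same bound holds for $\Pi_2$.

Take $\epsilon=cN^{-1/4}$, with $c$ so small that both total variation distances are at most $p_0/4$. Under $\Pi$, any estimator is at distance at least $\mathbb EY/4$ from a fixed one of $\mu,\nu$ with probability at least $p_0/2$. Under the corresponding $\Pi_i$, this probability is at least $p_0/4$. Thus $\mathfrak R_v\ge p_0\mathbb EY/16$, which proves (c).

*Step 5: proof of (d).* We use the expansion of Hölder functions in compactly supported wavelets [15]. There are continuous functions $\varphi_{lk}$, $l\ge0$, with $\sum_k|\varphi_{lk}|\le1$, of which at most $C2^{lp}$ at level $l$ are nonzero on the cube. Every $f\in\mathcal H^b$ is a uniformly convergent sum $\sum_{l,k}c_{lk}\varphi_{lk}$ with $|c_{lk}|\le C2^{-lb}$.

Let $\mathcal K_l$ send a point $x$ of the cube to the letter $(k,\pm)$ with probability $\max\{\pm\varphi_{lk}(x),0\}$, and otherwise to a dummy letter. Points outside the cube go to the dummy letter. For $\mu,\nu\in\mathcal P(\Omega)$,
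$$d(\mu,\nu)\le Cn^{-b/p}+C\sum_{2^{lp}\le n}2^{-lb}\|\mathcal K_l\mu-\mathcal K_l\nu\|_1.$$
Estimate each $\mathcal K_l\mu$ by the $\hat q_l$ of Proposition 3.2. Return a $\nu\in\mathcal P(\Omega)$ that minimizes $\sum_{2^{lp}\le n}2^{-lb}\|\hat q_l-\mathcal K_l\nu\|_1$. By the triangle inequality, its risk is at most
$$Cn^{-b/p}+C\sum_{2^{lp}\le n}2^{-lb}\left(\frac{2^{lp/2}}{\sqrt n}+\sqrt\kappa\,\log n\,\frac{(2^{lp}\wedge m)^{1/4}}{\sqrt m}\right).$$
Since $p>4b$, the first geometric sum is dominated by $2^{lp}\asymp n$ and the second by $2^{lp}\asymp m$. This proves (d). ∎

**Proof of Lemma 3.1.**

(a) For each $f$,
$$\mu f-\hat\nu f\le W+L(\hat\nu)\le W+L(\mu)+\alpha\le2W+\alpha.$$

(b) Any set of at least $K/2$ blocks has at least $K/4$ members in one group. Applying this to the blocks above and below the median gives $W\le D+\rho$.

Write $L=\max_T\ell_T$ over majorities $T$, where
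$$\ell_T(\nu)=\sup_f\Big\{\min_{k\in T}P_kf-\nu f\Big\}.$$
Each $\ell_T$ is convex and 1-Lipschitz for $d$. By the same counting, each $T$ satisfies $\ell_T(\mu)\le\rho$ or $\ell_T(Q)\le\rho$.

Put $V=L(\mu)$ and $a=d(\hat\nu,\mu)$. We may assume $a+\rho<V/4$, since otherwise the claim holds. Then $L(\hat\nu)>3V/4$. Also $V\le D+\rho$, so $t=V/(4D)$ lies in $(0,1/3)$. Move the estimator toward the outliers by setting
$$\nu_t=(1-t)\hat\nu+tQ\in\mathcal G.$$
If $\ell_T(\mu)\le\rho$, then
$$\ell_T(\nu_t)\le\rho+a+tD<V/2<L(\hat\nu)-V/4.$$
If $\ell_T(Q)\le\rho$, convexity gives
$$\ell_T(\nu_t)\le(1-t)L(\hat\nu)+t\rho\le L(\hat\nu)-tV/2.$$
Hence $L(\nu_t)\le L(\hat\nu)-V^2/(8D)$, which forces $\alpha\ge V^2/(8D)$. But then $V/4\le\sqrt{D\alpha}$, and the claim again holds. ∎

**Proof of Lemma 3.2.** The average over a larger set is an average of the averages over its $j$-subsets. So it suffices to consider the at most $(eK/j)^j$ sets of size $j$.

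For each such set, $d(P_S,\mu)$ has mean $\psi_\mu(jm)$ and bounded differences $2/(jm)$. By (F2), it is sub-Gaussian with variance proxy $1/(jm)$. The sub-Gaussian maximal inequality and a union bound give the two claims.

For contaminated blocks the differences are the same. Separating the two kinds of points and using (F1) gives $\mathbb E\,d(P_S,Q)\le\psi_\mu(jm)+\psi_{Q_0}(jm)$. ∎

**Proof of Proposition 3.1.** Fix a set $S$ of $s$ sane blocks and a number $\epsilon>0$. Put $G=d(P_S,\mu)$. Choose a deterministic $f_0$, and an $f_1$ depending only on $P_S$, such that
$$(Q-\mu)f_0\ge D-\epsilon,\qquad (P_S-\mu)f_1\ge G-\epsilon.$$
Then $f=(f_1+2f_0)/3$ belongs to $\mathcal F$. Since $(Q-\mu)f_1\ge-D$,
$$\min\{P_Sf,Qf\}-\mu f\ge\tfrac13\min\{G,D\}-\tfrac23|(P_S-\mu)f_0|-\epsilon.$$
By (F2), the right side has mean at least $\frac13\min\{\psi_\mu(sm),D\}-(sm)^{-1/2}-\epsilon$.

Put $\xi_k=P_Sf-P_kf$ for $k\in S$, and $\xi_k=Qf-P_kf$ for $k\in O$. Given $P_S$, a block in $S$ is a sample without replacement from the pooled points. A block in $O$ is independent of $f$. In both cases (F2) gives $\mathbb Ee^{\lambda\xi_k}\le e^{\lambda^2/(2m)}$.

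Let $j=\lceil s/2\rceil$, and let $\xi^*$ be the $j$-th largest of the $\xi_k$. For $\lambda>0$ we have $je^{\lambda\xi^*}\le\sum_ke^{\lambda\xi_k}$. Jensen's inequality and optimization over $\lambda$ give
$$\mathbb E\xi^*\le\sqrt{2\log(K/j)/m}\le\sqrt2\,\beta.$$
At least $K_O+s-j+1=h$ blocks have $\xi_k\le\xi^*$. Therefore $\mathrm{MoM}[f]\ge\min\{P_Sf,Qf\}-\xi^*$. Take expectations, use $(sm)^{-1/2}\le\beta$, and let $\epsilon\to0$. ∎

**Proof of Proposition 3.2.** Replace each letter, with probability $1/2$, by a uniform letter. This is a known affine change of $q$ that halves $\ell_1$ distances. We may therefore assume that all entries of $q$ are at least $1/(2M)$. In this proof, $P_k''$ denotes the empirical law of the letters in the second part of block $k$.

For each set $T$ of $K-K_O$ blocks, let $q_T$ be the histogram of their first parts, with one added to every count. Return $\hat q=q_{\hat T}$, where $\hat T$ minimizes
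$$\Gamma(T)=\max_{k\in T}\mathrm{KL}(P_k''\,\|\,q_T).$$

Condition on $O$ and $U$. Fix a set $I$ of $K-K_O$ sane blocks, and put $J=I\setminus U$. For $k\in I$ we have
$$\mathrm{KL}(P_k''\|q_T)=E_k+P_k''g_T,\qquad E_k=\mathrm{KL}(P_k''\|q),\quad g_T=\log(q/q_T).$$
Every $T$ meets $I$ in at least $s>v$ blocks, so it meets $J$. From $\Gamma(\hat T)\le\Gamma(I)$ we obtain
$$P''_{\hat T\cap J}\,g_{\hat T}\le\max_{k\in I}P_k''g_I+\Big(\max_{k\in I}E_k-\min_{k\in I}E_k\Big).\tag{6.1}$$
We bound the three terms in turn.

*Step 1: the left side.* If $|T\cap I|=i$, then $|T\cap J|\ge i-v\ge i/\kappa$. The number of such sets $T$ is $\binom{K-K_O}{i}\binom{K_O}{i-s}\le K^{2i}$.

The second parts of the blocks in $J$ are independent of all first parts, and $q(e^{-g_T/2})\le e^{-H^2(q,q_T)}$. By Markov's inequality, except with probability $e^{-x}$,
$$2H^2(q,q_T)\le P''_{T\cap J}\,g_T+\frac{2x}{|T\cap J|\,m_2}.$$
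Take $x=i(3\log K+t)$. Summed over all $T$, the failure probabilities total at most $e^{-t}$. Integrating over $t$ gives
$$2\,\mathbb EH^2(q,\hat q)\le\mathbb E\,P''_{\hat T\cap J}\,g_{\hat T}+C\kappa\Lambda/m.$$

*Step 2: the score of the sane set.* The histogram $q_I$ uses $N\ge n/6$ clean letters. Since $\mathbb E(1+\mathrm{Bin}(N,a))^{-1}\le1/((N+1)a)$,
$$\mathbb E\,\mathrm{KL}(q\|q_I)\le\log\mathbb E\sum\frac{q^2}{q_I}\le\log\frac{M+N}{N+1}\le\frac{6M}{n}.$$

Write $g=g_I$. Because $g\le\Lambda-2$, we have $g^2\le\Lambda(e^{-g}-1+g)$, and so $q(g^2)\le\Lambda\,\mathrm{KL}(q\|q_I)$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives
$$\log q(e^{g/\Lambda})\le2\,\mathrm{KL}(q\|q_I)/\Lambda.$$
The second parts of the blocks in $I$ are independent of $q_I$. Hence
$$\mathbb E\max_{k\in I}P_k''g_I\le12M/n+\Lambda(\log K)/m_2.$$

*Step 3: the range of the $E_k$.* Changing one letter changes $m_2E_k$ by at most $C\Lambda$. By (F2), the expected range of the $E_k$ is at most $C\Lambda^{3/2}/\sqrt m$.

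For a second bound, let $N_a$, $a\le M$, be independent Poisson variables with means $\lambda_a=m_2q(a)$. Put
$$Y_a=N_a\log(N_a/\lambda_a)-N_a+\lambda_a\ge0.$$
Chernoff's bound gives $\mathbb P(Y_a\ge x)\le2e^{-x}$. By Bernstein's inequality, $\sum_aY_a$ is within $C(\sqrt{Mt}+t)$ of its mean, except with probability $2e^{-t}$.

Conditionally on $\sum_aN_a=m_2$, an event of probability at least $1/(e\sqrt{m_2})$, this sum has the law of $m_2E_k$. A union bound over $k$ and integration bound the expected range by $C(\sqrt{M\Lambda}+\Lambda)/m$. The two bounds together show that it is at most $C\Lambda^2\sqrt{M\wedge m}/m$.

Substituting the three steps into (6.1) yields
$$\mathbb EH^2(q,\hat q)\le CM/n+C\kappa\Lambda^2\sqrt{M\wedge m}/m.$$
The claim follows from (F3) and Jensen's inequality. ∎
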